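\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{Lower Bounds for Jamming Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How quickly can a jammer learn from acknowledgments alone? The Jamming Bandits algorithm of Amuru, Tekin, van der Schaar and Buehrer has regret $\mathcal{O}(n^{3/4}\log^{1/4}n)$ after $n$ packets when the cost is Lipschitz, and it makes no other use of the physical layer. We determine how much a jammer can gain by using it. The channel is coherent and Gaussian, the jammer knows its own received power, and the victim draws its strategies i.i.d.\ and has a Lipschitz packet error rate. If the victim randomizes both its power and the number of errors that its code corrects, and packets have $N\ge\sqrt n$ symbols, the minimax regret is $\Theta(n^{3/4})$. The lower bound holds for BPSK victims whose SNR is confined to any fixed interval above an explicit level. For $C\log n\le N\le\sqrt n$ the minimax regret is $\sqrt{nN}$ up to logarithmic factors. If instead the code is fixed and known, with the parameters simulated by Amuru et al., it is $n^{2/3}$ up to a logarithmic factor for $N\ge Cn^{2/3}$. The main tool is a local tomographic representation of analytic functions, which yields a victim against whom an open set of jamming actions is optimal up to an exponentially small error.
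\end{abstract}

\section{Introduction}
A jammer with a limited energy budget often does best by transmitting short, strong pulses. The best pulse can be computed when the victim's signal is known \cite{AB}. When it is not, the jammer must learn from the ACK/NACK packets that it overhears. Amuru, Tekin, van der Schaar and Buehrer \cite{JB} posed this as a bandit problem over the signaling scheme, the power and the pulse duration. Their algorithm, Jamming Bandits (JB), discretizes the last two parameters. For a Lipschitz cost its regret is $\mathcal{O}(n^{3/4}\log^{1/4}n)$, also when the victim chooses its strategies at random \cite[Theorem 6]{JB}. In this paper we ask whether any jammer can do better.

Later work improved the performance of JB in simulations by postulating a linear reward model \cite{TB,Schutz}. We know of no earlier regret lower bound for the problem. The exponent $3/4$ is optimal over \emph{all} Lipschitz functions of two variables \cite{KSU}, but a packet error rate is a special function, and such structure can change the exponent. For example, if there were no noise, BPSK pulses would destroy a long BPSK packet when their amplitude and their duty cycle each exceeded a threshold. The packet error rate would then be a bivariate distribution function. For such functions on a square, multiplied by a known Lipschitz payoff, Castiglioni, Lunghi and Marchesi recently obtained regret $\widetilde{\mathcal{O}}(n^{7/10})$ \cite{CLM}.

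We show that on the Gaussian channel the answer depends on the victim's code. The victims described in \cite{JB} vary their power and modulation, and those simulated there lose a packet when $10\%$ of its symbols are wrong. For this class and long packets, the exponent can be lowered to $2/3$ and no further. The analysis of JB applies equally to victims that also vary the code, as in adaptive modulation and coding. Our main result is that the exponent $3/4$ is then optimal for long packets. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\caption{Order of the worst-case regret against i.i.d.\ Lipschitz victims ($N$ symbols per packet)}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}\hline
Victim & JB \cite{JB} & Our upper bound & Our lower bound\\ \hline\hline
Random code, $N\ge\sqrt n$ & $n^{3/4}\log^{1/4}n$ & $n^{3/4}$ & $n^{3/4}$\\ \hline
Random code, $C\log n\le N\le\sqrt n$ & $n^{3/4}\log^{1/4}n$ & $\sqrt{nN}\log^{3/2}n$ & $\sqrt{nN}$\\ \hline
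Fixed code of \cite{JB}, $N\ge Cn^{2/3}$ & $n^{3/4}\log^{1/4}n$ & $n^{2/3}\log n$ & $n^{2/3}$\\ \hline
\end{tabular}
\end{table}

Our lower bounds follow the plan of Kleinberg and Leighton for posted prices \cite{KL}: make the cost flat, then hide a small bump in one of many places. For a fixed code their construction adapts directly. In two dimensions both steps need new arguments. One victim strategy contributes a smoothed step across a curve in the jammer's action plane, so the victim controls the cost only through a back-projection, as in tomography \cite{Natterer}, over a narrow range of angles. To flatten the cost we prove that every analytic function that vanishes to second order is locally such a back-projection. Uniqueness theorems for the corresponding forward transforms are known; see \cite{MST} and its references. Our existence proof borrows Kuranishi's change of variables, in the complex form used in \cite{BBS}. To hide the bumps we apply the large sieve principle \cite{Montgomery} to the characteristic function of the number of symbol errors.

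Section~\ref{sec:model} gives the system model. Section~\ref{sec:random} treats victims that vary their code, and Section~\ref{sec:fixed} treats victims with few codes. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}
We use the coherent model of \cite{JB}, with one packet of $N$ symbols per time slot. The noise has unit variance in each real dimension, as in \cite[Eq.~(2)]{JB}. Fix $0<x_{\min}<x_{\max}$, $0<J_{\min}<J_{\max}$ and a target packet error rate $\tau\in[0,1)$.

A \emph{strategy} consists of a modulation (BPSK or QPSK), an amplitude $x=\sqrt{\mathrm{SNR}}\in[x_{\min},x_{\max}]$ and a threshold $T\in\{1,\dots,N\}$. Symbols are detected by minimum distance, and the packet is lost if at least $T$ of them are wrong. The threshold models the code. A \emph{victim} is a distribution over strategies, sampled independently for each packet.

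An \emph{action} $z$ consists of a signaling scheme (circular AWGN, BPSK or QPSK), an average power $J=\mathrm{JNR}\in[J_{\min},J_{\max}]$ and a duty cycle $\rho\in(0,1]$. Each symbol is independently hit, with probability $\rho$, by a unit-energy jamming symbol multiplied by $a=\sqrt{J/\rho}$. Let $p_e(a)$ be the error probability of a symbol that is hit. The symbol error rate is
\begin{equation}\label{ser}
s=(1-\rho)p_e(0)+\rho\,p_e(a)=p_e(0)+J\,\frac{p_e(a)-p_e(0)}{a^2},
\end{equation}
and the packet is lost with probability $\Psi_T(s)=\Pr(\mathrm{Bin}(N,s)\ge T)$. Averaging over the victim's strategy gives the packet error rate $P(z)$.

At time $t$ the jammer chooses $z_t$ and observes the bit $Y_t$ that indicates a lost packet. It knows $n$, $N$ and the model, including its received power $J$, but not the victim. The cost, which it maximizes, and the regret are
\[
\bar C(z)=\frac{\max\{P(z)-\tau,0\}}{J},\qquad R_n=n\sup_z\bar C(z)-\E\sum_{t=1}^n\bar C(z_t).
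\]
If the target is subtracted from the realized bit instead, the mean cost is $(1-\tau)P(z)/J$, which is the case $\tau=0$ up to a constant factor. A victim is \emph{$L$-Lipschitz} if $P$ is $L$-Lipschitz in $(J,\rho)$ for each scheme. This implies the H\"older condition of \cite{JB} with $\alpha=1$. The positive constants $c,C$ may change from line to line. They depend on the fixed parameters, but never on $n$, $N$ or $L$.

Let $\phi$ and $Q$ be the standard normal density and tail, and put
\[
g_x(a)=\tfrac12\big(Q(x-a)+Q(x+a)\big)-Q(x),\qquad G_x(a)=g_x(a)/a^2 .
\]
Then $g_x(0)=0$ and $g_x'(a)=\phi(a)e^{-x^2/2}\sinh(xa)>0$ for $a>0$. In a symbol that is hit, the real dimensions used by the victim are in error independently. Each has error probability $Q(x')+g_{x'}(\lambda a)$ or $Q(x'/\sqrt{1+a^2/2})$, where $x'\in\{x,x/\sqrt2\}$ and $\lambda\in\{0,1/\sqrt2,1\}$, with $\lambda>0$ in phase. Hence $p_e$ is strictly increasing. Moreover, $p_e(a)$, $ap_e'(a)$ and their $x$-derivatives are bounded. By \eqref{ser}, the gradient of $s$ in $(J,\rho)$ is bounded, and both $s$ and this gradient are Lipschitz in $x$, uniformly over actions.

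For a BPSK strategy, let $Z$ be the in-phase interference and $W\sim\mathcal N(0,1)$ the noise. Then
\begin{equation}\label{bpsk}
s_x(z)=\Pr(W+Z>x)=Q(x)+\E\big[Z^2G_x(|Z|)\big],
\end{equation}
where $\E Z^2=J$ for BPSK jamming and $\E Z^2=J/2$ otherwise.

\section{Jamming a Victim That Varies Its Code}\label{sec:random}
\subsection{Lower bound on the regret}
\begin{Theo}\label{main}
Let $X=[x_-,x_+]\subseteq[x_{\min},x_{\max}]$ be an interval of positive length with
\begin{equation}\label{cond}
x_->1+\max\{1,\sqrt{J_{\min}}\}.
\end{equation}
There are positive constants $c,C,L_0,n_0$, depending also on $X$, such that for $n\ge n_0$ and $N\ge C\log n$ every jammer has
\[
R_n\ge c\min\{n^{3/4},\sqrt{nN}\}
\]
against some $L_0$-Lipschitz victim. This victim uses finitely many strategies, all BPSK with amplitude in $X$.
\end{Theo}
\emph{Proof:} See Appendix D. The ingredients are described in the next two subsections.

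\subsection{A victim with a flat cost}
\begin{lemma}\label{geom}
(i) For $x\ge2$, $G_x$ is strictly increasing on $(0,x-1]$. (ii) For each $a>0$, the function $\partial_x\partial_a\log G_x(a)$ does not vanish identically on any interval of positive $x$.
\end{lemma}
\emph{Proof:} See Appendix A.

Let $a_0$ maximize $\int_XG_x(a)\,dx$ over $a>0$. Since $G_x(a)\le1/(2a^2)$, part (i) shows that $a_0$ exists and that $a_0\ge x_--1>\sqrt{J_{\min}}$. Choose $J_0$ with $J_{\min}<J_0<\min\{J_{\max},a_0^2\}$. The BPSK action $z_0$ with power $J_0$ and amplitude $a_0$ is an interior action, and we use the coordinates $(J,a)$ near it. By part (ii) there is an interior point $x_1$ of $X$ with
\begin{equation}\label{twist}
\partial_x\partial_a\log G_x(a)\ne0\quad\text{at }(x_1,a_0).
\end{equation}
Thus the level curves of $s_x$ through $z_0$ turn as $x$ varies.

Let $\mu$ be the distribution on $X$ whose density $\mu'(x)$ is proportional to $G_x(a_0)$. Put
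\[
\bar s_x=s_x(z_0),\qquad y_x(z)=\frac{s_x(z)-Q(x)}{\bar s_x-Q(x)} .
\]
By \eqref{bpsk} and the choice of $a_0$, every action satisfies
\begin{equation}\label{energy}
\int y_x(z)\,d\mu(x)\le\frac{\E Z^2}{J_0}\le\frac J{J_0},
\end{equation}
with equality at $z_0$. A flat cost requires equality on a whole neighborhood. The next lemma removes the deficit by adding, for each $x$, a function of $s_x(z)$ alone.

\begin{lemma}[Local back-projection]\label{rep}
Let $\ell(p,v)$ and $F(u,v)$ be real analytic near the origin of $\mathbb R^2$. Suppose that $\ell(p,0)=0$, $\partial_p\partial_v\ell(0,0)\ne0$, $F(0)=0$ and $\nabla F(0)=0$. For every sufficiently small $\sigma>0$ there are a constant $B$ and real polynomials $h_m$, with $|h_m|\le B^m$ on $[-\sigma,\sigma]$, such that near the origin
\[
F(u,v)=\sum_{m\ge2}\int_{-\sigma}^{\sigma}h_m(p)\,\big(u+\ell(p,v)\big)^m\,dp .
\]
\end{lemma}
\emph{Proof:} See Appendix B.

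The victims in Theorem~\ref{main} are built by drawing $x\sim\mu$ and then $T$ with $\Pr(T\le j\mid x)=\Phi_x(j)$. Writing $S$ for the fraction of wrong symbols, we have
\begin{equation}\label{per}
P(z)=\int\E\,\Phi_x(NS)\,d\mu(x),\qquad NS\sim\mathrm{Bin}(N,s_x(z)).
\end{equation}

\begin{lemma}[Flat cost]\label{flat}
There are $\gamma,\delta>0$ and a neighborhood $\mathcal U'$ of $z_0$ such that, for all large $N$, some victim of this form has the following properties.
\begin{enumerate}
\item[(a)] Its packet error rate satisfies $P_0(z)\le\tau+\gamma J+e^{-cN}$ for every action, and $P_0(z)\ge\tau+\gamma J-e^{-cN}$ on $\mathcal U'$.
\item[(b)] All increments $\Phi_x(j+1)-\Phi_x(j)$ are at most $C/N$.
\item[(c)] Within the window $|j/N-\bar s_x|\le\delta$, the increments are at least $c/N$ and $c\le\Phi_x(j)\le1-c$.
\end{enumerate}
\end{lemma}
\emph{Proof:} See Appendix C.

\subsection{Hiding a better action}
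A change in $\Phi_x$ alters $P$ along an entire curve, so a bump at one action is visible from distant actions. The following inequality bounds the total effect of all the bumps on any one action.

\begin{lemma}[Large sieve]\label{sieve}
There are a square $\mathcal D\subset\mathcal U'$ centered at $z_0$ and a smooth probability density $\chi(x,\omega)$, compactly supported in the interior of $X\times[1,2]$, with the following property. If $0<r\le1$ and $z_1,\dots,z_K$ are the points of $z_0+r\mathbb Z^2$ in $\mathcal D$, then every bounded measurable $\varphi$ satisfies
\[
\sum_{k=1}^K\Big|\iint\varphi(x,\omega)\,e^{-i\omega s_x(z_k)/r}\chi\,dx\,d\omega\Big|^2\le C\iint|\varphi|^2\chi\,dx\,d\omega .
\]
\end{lemma}

The last ingredient is the usual change of measure \cite{Auer,KL}, in a form that allows $P_0$ to approach $0$ or $1$.

\begin{lemma}\label{test}
For each $A>0$ there is $c_0>0$ with the following property. Consider victims with packet error rates $P_0$ and $P_k=P_0+\epsilon b_k$, $1\le k\le K$, actions $z_1,\dots,z_K$, and numbers $\gamma,\xi\ge0$. Suppose that
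\begin{enumerate}
\item[(H1)] $P_0\le\tau+\gamma J+\xi$ everywhere, and $P_0\ge\tau+\gamma J-\xi$ at each $z_k$;
\item[(H2)] $b_k(z_k)\ge1/3$, and $\sum_kb_k^2\le A\min\{P_0,1-P_0\}$ everywhere;
\item[(H3)] $P_k\ge P_0/2$ and $1-P_k\ge(1-P_0)/2$ everywhere.
\end{enumerate}
If $\epsilon>0$ and $1/K$, $n\epsilon^2/K$ and $\xi/\epsilon$ are at most $c_0$, then every jammer has $R_n\ge n\epsilon/(16J_{\max})$ against one of the victims $1,\dots,K$.
\end{lemma}
\emph{Proof of Lemmas \ref{sieve} and \ref{test}:} See Appendix D.

\begin{remark}\label{narrow}
The hard victims can be close to the static victim simulated in \cite{JB}, which has $x=10$ and $T/N=0.1$, with $J\in[1,100]$. For $x\in[9.9,10]$ we have $G_x(12)\ge0.0033$, and $G_x(a)\le0.0064$ when $a\ge8.9$. Hence, for $X\subseteq[9.9,10]$, some admissible $J_0\in[15,31]$ makes the average of $\bar s_x$ equal to $0.1$. In Appendix C all thresholds satisfy $|T/N-\bar s_x|\le\delta_0+1/N$, where $\delta_0$ can be as small as we wish. So arbitrarily narrow fixed windows at $20$~dB and at $10\%$ suffice. The constants depend on the windows, and we make no numerical claim about them.
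\end{remark}

\subsection{Upper bounds on the regret}
\begin{Theo}\label{upper}
Let $n\ge2$ and $N\ge1$.
(i) There is a jammer with $R_n\le C(n^{3/4}+L\sqrt n)$ against every $L$-Lipschitz victim, for all $L$ simultaneously.
(ii) There is a jammer with $R_n\le C\sqrt{nN}\log^{3/2}n$ against every victim.
\end{Theo}
\emph{Proof:} See Appendix E.

\begin{corollary}
Suppose that $x_{\max}>1+\max\{1,\sqrt{J_{\min}}\}$, $n\ge n_0$ and $L_0\le L\le n^{1/4}$. The minimax regret over $L$-Lipschitz victims is $\Theta(n^{3/4})$ if $N\ge\sqrt n$. It lies between $c\sqrt{nN}$ and $C\sqrt{nN}\log^{3/2}n$ if $C\log n\le N\le\sqrt n$.
\end{corollary}

\section{Jamming a Victim with Few Codes}\label{sec:fixed}
\begin{Theo}\label{few}
(i) Suppose that $T$ lies in a known set of $N_{code}$ values. For $n\ge2$ and $N\ge1$ there is a jammer with
\[
R_n\le C(1+L)\,N_{code}^{1/3}\,n^{2/3}\log n
\]
against every such $L$-Lipschitz victim.

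(ii) Let $\mathrm{SNR}$ and $\mathrm{JNR}$ range over $0$--$20$~dB and let $T=\lceil N/10\rceil$, as in \cite{JB}. There are positive constants $c,C,L_0,n_0$ such that for $n\ge n_0$ and $N\ge Cn^{2/3}$ every jammer has $R_n\ge cn^{2/3}$ against some $L_0$-Lipschitz victim that uses finitely many BPSK strategies, all with this threshold.
\end{Theo}
\emph{Proof:} See Appendix F.

\begin{remark}
By part (i), a family of Lipschitz victims that forces regret $n^{3/4}$ must use at least $cn^{1/4}/\log^3n$ thresholds in total. The growing set of codes in Theorem~\ref{main} is therefore necessary.
\end{remark}

\section{Conclusion}\label{sec:concl}
For long packets and victims that randomize power and code, the dependence on $n$ in the regret bound of JB can be improved by the factor $\log^{1/4}n$ and by no more. For the fixed code simulated in \cite{JB} and long packets, the optimal exponent is $2/3$. Our lower bounds need randomized victims and say nothing about static ones. We have not determined whether the factor $N_{code}^{1/3}$ is optimal for intermediate numbers of codes.

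\begin{thebibliography}{99}
\bibitem{JB} S. Amuru, C. Tekin, M. van der Schaar and R. M. Buehrer, ``Jamming bandits,'' arXiv:1411.3652, 2014.
\bibitem{AB} S. Amuru and R. M. Buehrer, ``Optimal jamming against digital modulation,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, 2015.
\bibitem{TB} C. E. Thornton and R. M. Buehrer, ``Linear jamming bandits: Sample-efficient learning for non-coherent digital jamming,'' arXiv:2207.02365, 2022.
\bibitem{Schutz} Z. Schutz et al., ``Linear jamming bandits: Learning to jam 5G-based coded communications systems,'' arXiv:2409.11191, 2024.
\bibitem{KSU} R. Kleinberg, A. Slivkins and E. Upfal, ``Bandits and experts in metric spaces,'' \emph{J. ACM}, vol. 66, 2019.
\bibitem{CLM} M. Castiglioni, A. Lunghi and A. Marchesi, ``Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs,'' arXiv:2607.20258, 2026.
\bibitem{KL} R. Kleinberg and T. Leighton, ``The value of knowing a demand curve: Bounds on regret for online posted-price auctions,'' in \emph{Proc. FOCS}, 2003.
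\bibitem{Natterer} F. Natterer, \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem{MST} M. Mazzucchelli, M. Salo and L. Tzou, ``A general support theorem for analytic double fibration transforms,'' arXiv:2306.05906, 2023.
\bibitem{BBS} R. Berman, B. Berndtsson and J. Sj\"ostrand, ``A direct approach to Bergman kernel asymptotics for positive line bundles,'' \emph{Ark. Mat.}, vol. 46, 2008.
\bibitem{Montgomery} H. L. Montgomery, ``The analytic principle of the large sieve,'' \emph{Bull. Amer. Math. Soc.}, vol. 84, 1978.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, 2002.
\bibitem{Hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.
\bibitem{MOSS} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.
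\bibitem{LSW} T. Lattimore, C. Szepesv\'ari and G. Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' in \emph{Proc. ICML}, 2020.
\end{thebibliography}

\section*{Appendix A\\ Proof of Lemma~\ref{geom}}
(i) The logarithmic derivative of $g_x'(a)/a$ is $x\coth(xa)-1/a-a$. It is concave in $a$, because the Langevin function $\coth t-1/t$ is concave for $t>0$. It tends to $0$ as $a\to0$, and at $a=x-1$ it exceeds $1-1/(x-1)\ge0$. So $g_x'(a)/a$ is strictly increasing on $(0,x-1]$. The same then holds for $G_x(a)=\int_0^1t\,\frac{g_x'(ta)}{ta}\,dt$.

(ii) The ratio
\[
\frac{g_x(a)}{g_x'(a)}=\int_0^a\frac{\phi(b)\sinh(xb)}{\phi(a)\sinh(xa)}\,db
\]
is positive and analytic in $x>0$. It tends to $0$ as $x\to\infty$, by dominated convergence, so it is constant on no interval. Finally, $\partial_a\log G_x=g_x'/g_x-2/a$. \hfill$\square$

\section*{Appendix B\\ Proof of Lemma~\ref{rep}}
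We first obtain a representation in which $p$ runs over a complex circle, and then move it to a real interval.

\emph{Step 1: Normalization.} Taking $u+\ell(0,v)$ as the new $u$, we may assume that $\ell(0,v)=0$. Then $\ell=pv\,q(p,v)$ with $q(0,0)\ne0$. Rescale $p$ and $v$ by $\sigma$, and $u$ and $\ell$ by $q(0,0)\sigma^2$. The interval of integration becomes $[-1,1]$. The new $q$ tends to $1$ uniformly on bounded subsets of $\mathbb C^2$ as $\sigma\to0$. For small $\sigma$, $F$ is holomorphic on the closed bidisc $\Delta$ of radius $2$.

Define
\[
\theta(p,v,w)=\frac{\ell(p,v)-\ell(p,w)}{v-w}.
\]
As $\sigma\to0$, $\theta/p\to1$ uniformly on bounded sets. For small $\sigma$ we can therefore solve for $p$ as a holomorphic function of $(\theta,v,w)$ on the polydisc of radius $2$. By Cauchy's estimates we may assume that
\[
A(\theta,v,w):=\frac{\partial p}{\partial\theta}=1+\sum_{k,b,d\ge0}A_{kbd}\,\theta^kv^bw^d,\qquad\sum|A_{kbd}|\le\tfrac12 .
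\]

Let $\mathcal B$ be the Banach space of power series $f=\sum_{i+j\ge2}f_{ij}u^iv^j$ with norm
\[
\|f\|=\sum|f_{ij}|\binom{i+j}{j}^{-1}.
\]
We have $|f|\le\|f\|$ when $|u|+|v|\le1$. Cauchy's estimates give $\|f\|\le4\sup_\Delta|f|$ when $f$ is holomorphic on $\Delta$. In particular $F\in\mathcal B$. Multiplication by $v$, denoted $\mathsf V$, has norm at most $1$.

\emph{Step 2: Complex $p$.} For $f\in\mathcal B$, $|p|=1$ and $|t|\le1/16$, let
\[
I(p,t)=-\frac1{2\pi i}\oint_{|w|=1/4}f\big(t-\ell(p,w),w\big)\log\Big(1-\frac t{\ell(p,w)}\Big)dw .
\]
For small $\sigma$ we have $0.2\le|\ell(p,w)|\le0.3$ on the contour, so this is well defined and $|I|\le\|f\|$. The first factor is a series in $t^\alpha w^\beta$ with $\alpha+\beta\ge2$. The coefficient of $t^k$ in the logarithm has a single pole, of order $k$, at $w=0$. A residue therefore needs $k\ge\beta+1$, and $I=\mathcal O(t^3)$. Hence
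\[
\partial_tI=\sum_{m\ge2}\lambda_m(p)t^m,\qquad|\lambda_m(p)|\le C_0^m\|f\|,
\]
with $C_0$ absolute. From now on write $t=u+\ell(p,v)$. For $(u,v)$ near $0$ put
\[
\mathsf Tf(u,v)=\partial_u\frac1{2\pi i}\oint_{|p|=1}I(p,t)\,dp=\sum_{m\ge2}\frac1{2\pi i}\oint_{|p|=1}\lambda_m(p)\,t^m\,dp .
\]

We show that $\mathsf T$ is invertible on $\mathcal B$. We have $t-\ell(p,w)=u+\theta v-\theta w$, and so
\[
1-\frac t{\ell(p,w)}=\Big(1-\frac{u+\theta v}{\theta w}\Big)\frac{\theta}{p\,q(p,w)} .
\]
The last factor is close to $1$ and holomorphic in $|w|\le1/4$. Its logarithm contributes nothing to the $w$-integral. In the remaining double integral, fix $w$ and substitute $\theta$ for $p$. The new contour is close to the unit circle and can be deformed to it. Now integrate in $w$, using the identity $-\frac1{2\pi i}\oint\psi(w)\log(1-b/w)\,dw=\int_0^b\psi(w)\,dw$ for holomorphic $\psi$ and $b$ inside the contour. This gives
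\[
\mathsf Tf=\partial_u\frac1{2\pi i}\oint_{|\theta|=1}\int_0^{(u+\theta v)/\theta}f(u+\theta v-\theta w,w)\,A(\theta,v,w)\,dw\,d\theta .
\]

Let $\mathsf S_k$ be this operator with $A$ replaced by $\theta^k$. For $f=u^iv^j$ and $m=i+j$, the inner integral is a beta integral and equals $\frac{i!\,j!}{(m+1)!}(u+\theta v)^{m+1}\theta^{k-j-1}$. Therefore
\[
\mathsf S_k(u^iv^j)=\binom mj^{-1}\binom m{j-k}u^{i+k}v^{j-k},
\]
which is $0$ if $k>j$. So $\mathsf S_0$ is the identity and $\|\mathsf S_k\|\le1$. It follows that $\mathsf T=\mathrm{Id}+\sum A_{kbd}\mathsf V^b\mathsf S_k\mathsf V^d$ has an inverse of norm at most $2$. Thus every $F\in\mathcal B$ satisfies, near the origin,
\begin{equation}\label{circle}
F=\sum_{m\ge2}\frac1{2\pi i}\oint_{|p|=1}\lambda_m(p)\,t^m\,dp,\qquad|\lambda_m|\le C_1^m\|F\|,
\end{equation}
with $C_1$ absolute.

\emph{Step 3: Real $p$.} Let $\Pi_d$ be the orthogonal projection of $L^2[-1,1]$ onto the polynomials of degree at most $d$, and let $\Lambda_d(p,p')$ be its kernel. The Legendre polynomial of degree $j$ is bounded by $1$ on $[-1,1]$ and, by Laplace's integral, by $3^j$ on the unit disc. Hence $|\Lambda_d(p,p')|\le(d+1)^23^d/2\le12^d/2$ for $|p|\le1$ and $p'\in[-1,1]$.

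Fix $R\ge4$ with $8\sum_{m\ge2}(432C_1/R)^m\le1/2$. Take $\sigma$ so small that $t$ is holomorphic and $|t|\le3R$ for $|p|\le R$ and $(u,v)\in\Delta$. On $|p|\le1$, the function $p\mapsto t^m$ is then within $(3R)^mR^{-2m}$ of its Taylor polynomial of degree $2m$. Since $\Pi_{2m}$ fixes that polynomial,
\[
|t^m-\Pi_{2m}t^m|\le(1+144^m)(3/R)^m\le2(432/R)^m\qquad(|p|\le1,\ (u,v)\in\Delta).
\]
Put $h_m(p')=\frac1{2\pi i}\oint\lambda_m(p)\Lambda_{2m}(p,p')\,dp$. This is a polynomial of degree at most $2m$, bounded by $(144C_1)^m\|F\|$ on $[-1,1]$. By \eqref{circle},
\[
F=\sum_{m\ge2}\int_{-1}^1h_m(p)\,t^m\,dp+F_1,\qquad F_1=\sum_{m\ge2}\frac1{2\pi i}\oint\lambda_m\,(t^m-\Pi_{2m}t^m)\,dp .
\]
The series $F_1$ converges uniformly on all of $\Delta$ and vanishes to second order at the origin. By the choice of $R$, $\|F_1\|\le\|F\|/2$. By analytic continuation, the identity holds on a small bidisc where $|t|\le1/(288C_1)$ for all $p\in[-1,1]$, and this bidisc does not depend on $F$. Apply the same step to $F_1$, and so on. The remainders tend to $0$ and the polynomials $h_m$ sum geometrically. Taking real parts and undoing the normalization proves the lemma. \hfill$\square$

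\section*{Appendix C\\ Proof of Lemma~\ref{flat}}
\emph{Step 1: An exact identity near $z_0$.} Apply Lemma~\ref{rep} with
\[
u=\log\frac J{J_0},\quad v=a-a_0,\quad p=x-x_1,\quad\ell=\log\frac{G_x(a)}{G_x(a_0)},\quad F=\frac J{J_0}-\int y_x\,d\mu,
\]
and with $[x_1-\sigma,x_1+\sigma]\subset X$. The hypothesis on $\partial_p\partial_v\ell$ is \eqref{twist}. By \eqref{energy}, $F$ has a local minimum of value $0$ at the origin. Also $u+\ell=\log y_x$. With $y=(s-Q(x))/(\bar s_x-Q(x))$, define
\[
H_x(s)=y+\frac{\mathbf 1\{|x-x_1|\le\sigma\}}{\mu'(x)}\sum_{m\ge2}h_m(x-x_1)(\log y)^m .
\]
Then, for $z$ near $z_0$,
\begin{equation}\label{exact}
\int H_x(s_x(z))\,d\mu(x)=J/J_0 .
\end{equation}
The $H_x$ are holomorphic and uniformly bounded on discs of a fixed radius about $\bar s_x$. Since $\bar s_x<1/2$, there is $B\ge2$ with
\[
H_x(s)=\sum_{m\ge0}H_{x,m}(s-\bar s_x)^m,\qquad H_{x,0}=1,\quad H_{x,1}\ge2,\quad|H_{x,m}|\le B^m .
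\]
Fix $0<\delta_0\le\min\{10^{-3}B^{-2},\frac12\min_x\bar s_x\}$. Let $\mathcal U$ be an open set of BPSK actions containing $z_0$, on which \eqref{exact} holds and $|s_x(z)-\bar s_x|\le\delta_0/2$ for all $x\in X$.

\emph{Step 2: Distant actions.} For $\delta>0$ put $\beta=1/(1+21B\delta)$. We claim that, if $\delta$ is small enough,
\begin{equation}\label{far}
\nu(z):=\mu\{x:s_x(z)\ge\bar s_x-3\delta\}\le\beta J/J_0\qquad\text{for all }z\notin\mathcal U .
\end{equation}
Compactify the action set by allowing $\rho=0$, where $Z=0$. Then $s_x(z)$ remains continuous and \eqref{energy} remains true. If the claim fails, a convergent sequence of counterexamples with $\delta\to0$ gives, by Fatou's lemma, a point $z\notin\mathcal U$ with
\[
\frac J{J_0}\le\mu\{y_x(z)\ge1\}\le\int y_x(z)\,d\mu\le\frac{\E Z^2}{J_0}\le\frac J{J_0}.
\]
Equality holds throughout. So $z$ is a BPSK action with $\rho>0$, and $y_x(z)\in\{0,1\}$ for almost every $x$. As $y_x(z)>0$, we get $s_x(z)=s_x(z_0)$ on $X$, and hence for all real $x$ by analyticity. Thus $W+Z$ has the same law under $z$ and $z_0$. The characteristic function of $W$ has no zeros, so the same is true of $Z$. This forces $z=z_0$, a contradiction.

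Fix $\delta\le\delta_0/(43B)$ satisfying \eqref{far}, and set $\gamma=(1-\tau)\beta/J_0$.

\emph{Step 3: Undoing the binomial smoothing.} We use $U$-statistics \cite{Hoeffding}. Fix $x$ and write $t_j=j/N-\bar s_x$. For $\zeta\in\{0,1\}^N$ with $j$ ones, let $U_{N,m}(j)$ be the average of $\prod_{i\in I}(\zeta_i-\bar s_x)$ over the $m$-element sets $I$. Then $|U_{N,m}|\le1$ and
\[
\E\,U_{N,m}(\mathrm{Bin}(N,s))=(s-\bar s_x)^m,\qquad U_{N,m}(j+1)-U_{N,m}(j)=\frac mNU_{N-1,m-1}(j).
\]
Moreover, for $m\ge1$,
\begin{equation}\label{ustat}
|U_{N,m}(j)|\le(5\lambda)^m,\qquad\lambda=|t_j|+\sqrt{m/N}.
\end{equation}
Indeed, $\binom NmU_{N,m}(j)$ is the coefficient of $w^m$ in $\prod_i(1+w(\zeta_i-\bar s_x))$. Since $|1+y|\le e^{\mathrm{Re}\,y+|y|^2/2}$, the product has modulus at most $e^{N|wt_j|+N|w|^2/2}\le e^{3m/2}$ on $|w|=m/(N\lambda)$. Cauchy's estimate and $\binom Nm\ge(N/m)^m$ give \eqref{ustat}.

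Let $M=\lfloor\delta^2N\rfloor$ and $\tilde H_x(j)=\sum_{m\le M}H_{x,m}U_{N,m}(j)$. For large $N$ and $|t_j|\le\delta_0$, \eqref{ustat} gives
\begin{equation}\label{slope}
|\tilde H_x(j)-1|\le10B(|t_j|+\delta),\qquad1\le N\big(\tilde H_x(j+1)-\tilde H_x(j)\big)\le B+1 .
\end{equation}
In the second bound the term $m=1$ is $H_{x,1}$, and the others total at most $\sum_{m\ge2}mB^m(10\delta_0)^{m-1}<1$ in absolute value.

Let $z\in\mathcal U$. By Hoeffding's inequality, $\Pr(|S-\bar s_x|>\delta_0)\le2e^{-N\delta_0^2/2}$. For all $j$ we have $|\tilde H_x(j)|\le2B^M\le2e^{N\delta_0^2/4}$. The terms $m>M$ of $H_x(s_x(z))$ total at most $2^{-M}$. Therefore
\begin{equation}\label{unbiased}
\E\big[\tilde H_x(NS)\,\mathbf 1\{|S-\bar s_x|\le\delta_0\}\big]=H_x(s_x(z))+\mathcal O(e^{-cN}).
\end{equation}

\emph{Step 4: The victim.} Put $\Phi_x(j)=0$ if $t_j<-\delta_0$, $\Phi_x(j)=1$ if $t_j>\delta_0$, and otherwise
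\[
\Phi_x(j)=\min\big\{1,\ \tau+(1-\tau)\beta\tilde H_x(j),\ \max\{2+t_j/\delta,0\}\big\}.
\]
By \eqref{slope}, $\Phi_x$ is nondecreasing. It equals $0$ for $t_j\le-2\delta$ and $1$ for $t_j\ge42B\delta$. So it is a distribution function on $\{1,\dots,N\}$ and satisfies (b). For $|t_j|\le\delta$ we have $|\tilde H_x(j)-1|\le20B\delta$. There $\Phi_x$ equals the middle expression, and (c) follows.

For $z\in\mathcal U$, bounding $\Phi_x$ by the middle expression and using \eqref{per}, \eqref{unbiased} and \eqref{exact} gives $P_0(z)\le\tau+\gamma J+\mathcal O(e^{-cN})$. Let $\mathcal U'\subset\mathcal U$ be a neighborhood of $z_0$ on which $|s_x(z)-\bar s_x|\le\delta/4$ for all $x$. There $|S-\bar s_x|\le\delta$ except with exponentially small probability, and $\tilde H_x$ is bounded for $|t_j|\le\delta_0$. So the reverse inequality also holds on $\mathcal U'$. For $z\notin\mathcal U$, Hoeffding's inequality gives $P_0(z)\le\nu(z)+e^{-2N\delta^2}$, and $\nu\le\tau+(1-\tau)\nu\le\tau+\gamma J$ by \eqref{far}. Decreasing $c$ gives (a). \hfill$\square$

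\section*{Appendix D\\ Proof of Theorem~\ref{main}}
\subsection*{Proof of Lemma~\ref{sieve}}
For BPSK actions $s_x=Q(x)+JG_x(a)$. The Jacobian determinant of $(J,a)\mapsto(s_x,\partial_xs_x)$ is $JG_x^2\,\partial_x\partial_a\log G_x$, which is nonzero at $(x_1,z_0)$ by \eqref{twist}. Choose $\mathcal D$ and an interval $X_1\subset X$ about $x_1$ so small that the Jacobian matrix varies by less than half its least singular value at that point. Let $\chi$ be supported in the interior of $X_1\times[1,2]$.

For $k\ne l$ let $D(x)=(s_x(z_k)-s_x(z_l))/|z_k-z_l|$. Integrating the Jacobian along the segment from $z_l$ to $z_k$ gives $|D|+|D'|\ge c$ on $X_1$. The derivatives of $D$ up to order four are bounded uniformly in $k$ and $l$. So the phase $\omega D(x)$ has gradient bounded away from zero on the support of $\chi$. Put $e_k=e^{i\omega s_x(z_k)/r}$. Three integrations by parts give
\[
|\langle e_k,e_l\rangle_{L^2(\chi)}|\le C\,(r/|z_k-z_l|)^3 .
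\]
Since $\sum_{j\in\mathbb Z^2\setminus\{0\}}|j|^{-3}<\infty$, the Gram matrix of the $e_k$ has bounded absolute row sums, and hence bounded norm. That norm is the squared norm of the map $\varphi\mapsto(\langle\varphi,e_k\rangle)_k$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{test}}
Let $\eta=J_{\min}/(12J_{\max})$ and $\mathcal A_k=\{z:|b_k(z)|\ge\eta\}$. By (H2), each action lies in at most $A/\eta^2$ of these sets. Against victim $k$, an action outside $\mathcal A_k$ is worse than $z_k$ by at least
\[
\frac\epsilon{3J_{\max}}-\frac{\epsilon\eta+2\xi}{J_{\min}}\ge\frac\epsilon{8J_{\max}},
\]
if $c_0$ is small. Let $\mathbb P_k$ be the law of the history against victim $k$. By (H3), the divergence of one observation is at most
\[
\frac{\epsilon^2b_k^2}{P_k(1-P_k)}\le\frac{8\epsilon^2b_k^2}{\min\{P_0,1-P_0\}} .
\]
The chain rule and (H2) give $\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le8An\epsilon^2$. Let $f_k$ be the fraction of slots spent in $\mathcal A_k$. By the inequalities of Pinsker and Jensen,
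\[
\frac1K\sum_k\E_kf_k\le\frac A{\eta^2K}+\sqrt{\frac{4An\epsilon^2}K}\le\frac12
\]
for small $c_0$. Some $k$ thus has $\E_kf_k\le1/2$, and the bound follows. \hfill$\square$

\subsection*{Proof of the theorem}
Set $r=\max\{n^{-1/4},N^{-1/2}\}$ and $\epsilon=c_1/(r\sqrt n)$, where $c_1$ is a small constant. Then $\epsilon\le c_1r$. Take the victim of Lemma~\ref{flat} and the $K\ge c/r^2$ points of Lemma~\ref{sieve}. By the choice of $\mathcal U'$, $|s_x(z_k)-\bar s_x|\le\delta/4$. Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-\delta/2,\delta/2]$ and vanishes outside $[-3\delta/4,3\delta/4]$. Define
\[
\Phi_x^k(j)=\Phi_x(j)+\frac\epsilon{\mu'(x)}\,\kappa\Big(\frac jN-\bar s_x\Big)\int\chi(x,\omega)\cos\frac{\omega\,(j/N-s_x(z_k))}r\,d\omega .
\]
The increments change only within the window of Lemma~\ref{flat}(c), and by at most $C\epsilon/(rN)\le Cc_1/N$. For small $c_1$, each new increment is between $1/2$ and $3/2$ times the old one. So $\Phi^k$ defines a victim, and (H3) holds. The derivative of $\E\,\Phi^k_x(\mathrm{Bin}(N,s))$ in $s$ is $N$ times an average of increments, and is therefore bounded. Since $s_x(z)$ is Lipschitz in $(J,\rho)$, all these victims are $C$-Lipschitz.

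By \eqref{per}, $P_k=P_0+\epsilon b_k$, where
\[
b_k(z)=\mathrm{Re}\iint\varphi_z\,e^{-i\omega s_x(z_k)/r}\chi\,dx\,d\omega,\qquad\varphi_z(x,\omega)=\E\big[\kappa(S-\bar s_x)e^{i\omega S/r}\big].
\]
We have $|\varphi_z|^2\le\Pr(|S-\bar s_x|\le\delta)$. For every action, Lemma~\ref{sieve} and Lemma~\ref{flat}(c) give
\[
\sum_kb_k(z)^2\le C\int\Pr(|S-\bar s_x|\le\delta)\,d\mu(x)\le C\min\{P_0(z),1-P_0(z)\}.
\]
At $z=z_k$, use $\cos y\ge1-y^2/2$, $\omega\le2$ and $\mathrm{Var}\,S\le1/(4N)$. For large $N$,
\[
b_k(z_k)\ge1-\frac1{2Nr^2}-\sup_x\Pr(|S-\bar s_x|>\delta/2)\ge\frac13 .
\]
This proves (H2), with $A$ independent of $c_1$. Lemma~\ref{flat}(a) gives (H1) with $\xi=e^{-cN}$.

Since $n\epsilon^2/K\le Cc_1^2$, we can fix $c_1$ so that this is at most $c_0$. Also $K\ge c\min\{\sqrt n,N\}$ and $\xi/\epsilon\le\sqrt n\,e^{-cN}/c_1$. So the other two conditions of Lemma~\ref{test} hold when $n\ge n_0$ and $N\ge C\log n$. It yields $R_n\ge c\sqrt n/r=c\min\{n^{3/4},\sqrt{nN}\}$.

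It remains to make the strategy sets finite. For fixed $N$, $\Psi_T(s_x(z))$ and its gradient in $(J,\rho)$ are Lipschitz in $x$, uniformly in $z$. Round the amplitude of each strategy to a fine grid in $X$, keeping its threshold. This changes $P_k$, its Lipschitz constant, and the $n$-step regret of every jammer by arbitrarily small amounts. \hfill$\square$

\section*{Appendix E\\ Proof of Theorem~\ref{upper}}
Let $\tilde C=(P-\tau)/J$. The regret for $\bar C$ is at most the regret for $\tilde C$, and $(Y_t-\tau)/J_t$ is a bounded unbiased observation of $\tilde C(z_t)$. After an affine rescaling of the rewards to $[0,1]$, we use two results on stochastic bandits with $K$ arms.
\begin{itemize}
\item MOSS has regret $\mathcal O(\sqrt{Kn})$ \cite{MOSS}.
\item If the vector of means is within $\varepsilon$, in the maximum norm, of a known $d$-dimensional subspace, phased elimination has regret $\mathcal O(\sqrt{dn\log(nK)}+\varepsilon n\sqrt d\log n)$ \cite[Proposition 5.1]{LSW}.
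\end{itemize}

(i) By compactness, $p_e(\sqrt{J_{\max}})-p_e(0)\ge c_2>0$ for all strategies and schemes. Put $q=a^2$ and $q_{\max}=J_{\max}/c_2$. By \eqref{ser}, an action with $q>q_{\max}$ is no better than the action with the same $J$ and $q=J_{\max}$. We may thus restrict attention to $q\le q_{\max}$.

Let $M=\lceil n^{1/4}\rceil$. For each scheme, take as arms the feasible actions with $\rho,q\in M^{-1}\mathbb N$ and $q\le q_{\max}+1$, together with those having $J=J_{\max}$ and $\rho\in M^{-2}\mathbb N$. There are $\mathcal O(M^2)$ arms.

Given an action, move along the segment from $(\rho,q)$ to the point obtained by rounding both coordinates up to multiples of $1/M$. Along it $P$ does not decrease, and $J=\rho q$ grows by $\mathcal O(1/M)$. Either we reach an arm, or we first reach $J=J_{\max}$. In the second case an arm lies within $M^{-2}$ in the coordinates $(J,\rho)$. So the best arm is within $C(M^{-1}+LM^{-2})$ of $\sup\tilde C$. MOSS gives
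\[
R_n\le C\big(M\sqrt n+n/M+Ln/M^2\big)\le C(n^{3/4}+L\sqrt n).
\]

(ii) We may assume $N\le n$. On the ellipse $s=(1+\cos(y+i\eta))/2$, $y\in\mathbb R$, we have
\[
|\Psi_T(s)|\le(|s|+|1-s|)^N=\cosh^N\eta\le e^{N\eta^2/2}.
\]
Taking $\eta=m/N$ shows that the $m$th Chebyshev coefficient of $\Psi_T$ on $[0,1]$ is at most $2e^{-m^2/(2N)}$ in absolute value. So $\Psi_T$ is within $n^{-3}$ of a polynomial of degree $D=\lceil C\sqrt{N\log n}\rceil$ on $[0,1]$.

For AWGN jamming put $b=(1+a^2/2)^{-1/2}$. For the other schemes put $b=\min\{a/a_n,1\}$, where $a_n=C\sqrt{\log n}$ is so large that $p_e$ varies by at most $n^{-4}$ beyond $a_n$. By the formulas of Section~\ref{sec:model}, $p_e(a)$ is within $n^{-4}$ of an entire function of $b\in[0,1]$ that is bounded by $n^C$ on $|b|\le2$. Truncate its Taylor series and shrink the result slightly toward $1/2$. This approximates $p_e(a)$ within $Cn^{-4}$ by a polynomial in $b$ of degree $D'\le C\log n$ that maps $[0,1]$ into $[0,1]$.

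Since $\Psi_T$ is $N$-Lipschitz, substituting into \eqref{ser} and averaging over strategies shows the following. For each scheme, $P$ is within $Cn^{-3}$ of a polynomial of degree $D$ in $\rho$ and $DD'$ in $b$. Hence $\tilde C$ is within $Cn^{-3}$ of a known space of dimension $d\le CN\log^2n$. Every victim is $CN$-Lipschitz, so restricting $(J,\rho)$ to a grid of spacing $n^{-2}$ adds $\mathcal O(1)$ to the regret. Phased elimination on these $\mathcal O(n^4)$ arms gives the bound. \hfill$\square$

\section*{Appendix F\\ Proof of Theorem~\ref{few}}
(i) The jammer dithers its power, which makes the loss probability analytic in the victim's amplitude at a known scale. Let $\eta=(N_{code}/n)^{1/3}$ and $w=3\eta\sqrt{\log n}$. We may assume that $w$ is below a small constant, since otherwise the bound is trivial. An arm consists of a scheme and a pair $(J',a^2)$ on a grid of spacing $1/n$, with
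\[
a^2\le q_{\max},\qquad J_{\min}+w\le J'\le\min\{J_{\max},a^2\}-w .
\]
To play it, draw $J\sim\mathcal N(J',\eta^2)$, reset $J$ to $J'$ if $|J-J'|>w$, and use $\rho=J/a^2$. The reward is $(Y_t-\tau)/J'$. Every action with $q\le q_{\max}$ is within $\mathcal O(w)$ of an arm. So $R_n$ exceeds the regret in this finite problem by at most $C(1+L)wn$.

Fix an arm, a modulation and a threshold. As functions of the victim's amplitude, write $\alpha(x)=p_e(0)$ and $G(x)=(p_e(a)-p_e(0))/a^2$. By \eqref{ser}, the loss probability is within $Cn^{-3}$ of
\[
f(x)=\int_0^1\Psi_T(s)\,\phi\Big(\frac{(s-\alpha(x))/G(x)-J'}\eta\Big)\frac{ds}{\eta\,G(x)} .
\]
The functions $\alpha$ and $G$ are entire and locally bounded, and $G\ge c$ on $[x_{\min},x_{\max}]$, uniformly over the arms. If $x$ moves from this interval by at most $c\eta$ in the complex plane, the argument of $\phi$ moves by at most $1$. For real $y$ and $|\zeta|\le1$ we have $|\phi(y+\zeta)|\le\phi(y)e^{|y|+1/2}$. Hence $f$ is holomorphic and bounded by $C$ in that neighborhood.

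On each of $\mathcal O(1/\eta)$ fixed subintervals, $f$ is therefore within $n^{-3}$ of a polynomial in $x$ of degree $\mathcal O(\log n)$, whose coefficients are known functions of the arm. Averaging over the victim's strategy puts the arm means within $Cn^{-3}$ of a known space of dimension $d\le CN_{code}\eta^{-1}\log n$. Phased elimination gives
\[
R_n\le C\sqrt{nN_{code}/\eta}\,\log n+C(1+L)wn\le C(1+L)N_{code}^{1/3}n^{2/3}\log n .
\]

(ii) We adapt the construction of \cite{KL}. Let $X=[9.9,10]$. Since $\E Z^2\le100$, we have $|Z|\le20$ with probability at least $3/4$. So, by \eqref{bpsk},
\begin{equation}\label{dens}
-\partial_xs_x(z)\ge c\qquad\text{for all }x\in X\text{ and all }z .
\end{equation}
Let $\Gamma(x)=\max_aG_x(a)$ and $J^*(x)=(0.1-Q(x))/\Gamma(x)$. By Lemma~\ref{geom} and the estimates in Remark~\ref{narrow}, the maximum is attained at some $a\in[8.9,13]$, and $J^*(x)\in[15,31]$. Thus $J^*$ is Lipschitz on $X$. The BPSK action $z^*(x)$ with this amplitude and power $J^*(x)$ is feasible and has $s_x=0.1$.

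Every action satisfies $s_x(z)\le Q(x)+J\Gamma(x)$. So $s_x(z)\ge0.1$ implies $J\ge J^*(x)$. Applying the same inequality to $z^*(x')$ with $x'>x$, and using \eqref{dens}, gives $J^*(x')-J^*(x)\ge c(x'-x)$.

Put $\gamma=(1-\tau)/J^*(10)$. Victim $0$ uses BPSK with an amplitude in $X$ whose distribution function is
\[
F(x)=\min\{20(x-9.9),1\}\,\big(\tau+\gamma J^*(x)\big),\qquad x\in X .
\]
Let $V$ be the $T$th largest of $N$ independent copies of $W+Z$. Then $\Pr(V>x)=\Psi_T(s_x(z))$ and $P_0(z)=\E F(V)$. Define $v(z)$ by $s_{v(z)}(z)=0.1$.

Let $f$ be Lipschitz, zero to the left of $X$ and constant to its right. Then $\E f(V)=\int_Xf'(x)\Psi_T(s_x(z))\,dx$. Hoeffding's inequality gives $|\Psi_T(s)-\mathbf 1\{s\ge0.1\}|\le e^{-2N(s-0.1)^2}$, and $\int_0^1\Psi_T'=1$. Changing variables from $x$ to $s$ by \eqref{dens}, we obtain
\begin{equation}\label{quant}
|\E f(V)-f(v(z))|\le C\|f'\|_\infty/\sqrt N,\qquad|\nabla_{(J,\rho)}\E f(V)|\le C\|f'\|_\infty .
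\end{equation}
We have $F(v(z))\le\tau+\gamma J$ for all $z$, with equality at $z^*(x)$ for $x\in[9.95,10]$. So (H1) holds at these actions, with $\xi=C/\sqrt N$.

Split $X'=[9.96,9.99]$ into $K=\lceil n^{1/3}\rceil$ equal intervals. Let $\psi_k$ be the tent of height $1$ on the $k$th interval, and let $z_k$ be $z^*$ evaluated at its midpoint. Victim $k$ has distribution function $F+\epsilon\psi_k$, where $\epsilon=c_1/K$. On $X'$ we have $F'\ge c$ and $c\le F\le1-c$. For small $c_1$ the new density is between $1/2$ and $3/2$ times the old one. This gives (H3), and \eqref{quant} shows that the victims are $C$-Lipschitz.

Here $b_k=\E\psi_k(V)\in[0,1]$, so
\[
\sum_kb_k^2\le\Pr(V\in X')\le C\min\{P_0,1-P_0\}.
\]
By \eqref{quant}, $b_k(z_k)\ge1-CK/\sqrt N$. Finally, $n\epsilon^2/K\le c_1^2$ and $\xi/\epsilon\le CK/(c_1\sqrt N)$. Fix $c_1$ small, and then take $n\ge n_0$ and $N\ge Cn^{2/3}$. All hypotheses of Lemma~\ref{test} hold, and it gives $R_n\ge cn^{2/3}$. Rounding the amplitudes as in Appendix D makes the strategy sets finite. \hfill$\square$

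\end{document}
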